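# Regret Minimization in Repeated Games: What Changes When Players Randomize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass showed that players who minimize regret over pure strategies never cooperate with each other in finitely repeated Prisoner's Dilemma. We ask what happens if they may randomize. Take a finite two-player game in which a player's largest payoff $M$ exceeds her maximin value $v$. We show that her minimum regret in the $n$-fold repetition is $n(M-v)-\gamma\log_2\log_2 n+O(1)$, where $\gamma$ is the gap between the two largest row maxima of her payoff matrix. If $\gamma>0$, every regret minimizer follows every fixed history with probability bounded away from zero as $n\to\infty$. So iterated regret minimization produces cooperation in every sufficiently long Prisoner's Dilemma, with no prior beliefs. In donation games with a sufficiently large benefit-to-cost ratio, this cooperation is brief: for long horizons, it outlasts round $t$ with probability $2^{-\Theta(2^t)}$. If first the horizon and then the ratio tend to infinity, the whole play converges to that of an explicit randomized trigger strategy.

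## 1 Introduction

Iterated regret minimization [Halpern and Pass 2008] is meant for players who do not know what their opponents will do. Each player keeps the strategies whose worst-case regret is least, and the step is then repeated on the strategies that remain. In the Traveler's Dilemma and the Centipede Game, this avoids the unraveling that Nash equilibrium predicts.

Finitely repeated Prisoner's Dilemma is a third standard example of unraveling. In every Nash equilibrium the players defect throughout, whereas experimental subjects often cooperate in the early rounds [Embrey, Fréchette, and Yuksel 2018]. Here regret seems not to help. Halpern and Pass prove that two players who minimize regret over pure strategies defect in every round. To recover cooperation, they assume that each player believes that the other uses a variant of Tit for Tat.

Although they treat mixed strategies in several other games, they do not work out this one. Does a regret minimizer who can toss coins ever cooperate? If so, how long does the cooperation last?

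There is reason to expect coins to matter little. The opponent may reward just one secret sequence of moves, which we call a *password*. Against such opponents, the best regret per round is asymptotically what constant defection already achieves. The behavior of regret minimizers is therefore decided by lower-order terms.

We compute the minimum regret up to an additive constant, for every finite two-player stage game in which the player cannot guarantee her largest payoff. The second term is a multiple of $\log\log n$. It is small, but in Prisoner's Dilemma it is unbounded, and that is enough to force cooperation with a probability that does not vanish as $n$ grows.

We then study the *donation game*, the Prisoner's Dilemma in which cooperating costs $c$ and gives the other player $b$. When $b/c$ is large and the horizon is long enough, the duration of cooperation has a doubly exponential tail. Moreover, the play is close to what results if both players use this rule:

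> Toss a fair coin in each round until the opponent defects in a round other than the first. From then on, defect.

So both cooperation and retaliation appear without being assumed, but the cooperation does not last. These conclusions hold for all strategies that survive one step of deletion, and hence for those that survive every step.

Section 2 fixes notation. Section 3 treats general repeated games, and Section 4 the donation game. Section 5 covers related work, and Section 6 the limits of the results. The appendix contains the proofs.

## 2 Preliminaries

Let $G$ be a finite two-player game. We describe it from the side of player 1 ("she"). Her action set is $A$, with $|A|\ge2$. The action set of her opponent ("he") is $Y$, and her payoff function is $u:A\times Y\to\mathbb R$. Put
$$M=\max_{a,y}u(a,y),\qquad v=\max_{p\in\Delta(A)}\min_y u(p,y).$$
Fix an action $a^*$ whose row contains $M$, and let
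$$\gamma=M-\max_{a\ne a^*}\max_y u(a,y).$$
Thus $\gamma>0$ exactly when only one row contains $M$. Logarithms are to base 2.

In $G^n$, the game $G$ is played for $n$ rounds, past actions are observed, and payoffs are added. Write $U$ for player 1's expected total payoff. The *regret* of a mixed strategy $\sigma$ is
$$\mathit{regret}(\sigma)=\max_{\tau,s}\,[U(\tau,s)-U(\sigma,s)],$$
where $\tau$ ranges over her strategies and $s$ over his. By linearity, it suffices to consider pure $\tau$ and $s$.

A *regret minimizer* is a mixed strategy of least regret. The regret minimizers form the set $\mathcal{RM}_1(\Sigma)$ of Halpern and Pass. Later steps of deletion restrict $\sigma$, $\tau$, and $s$ to the current survivors. Some strategies survive all steps [Halpern and Pass 2008, Theorem 3.3], and each of them is a regret minimizer.

A *history* is a sequence $h=a_1y_1\cdots a_ty_t$ of action pairs. Its length is $|h|=t$, and $h_j$ is its prefix of length $j$. Its *weight* $q(h)$ under $\sigma$ is the probability that $\sigma$ plays $a_1,\dots,a_t$ when the opponent plays $y_1,\dots,y_t$. When two mixed strategies meet, the probability of $h$ is the product $q_1(h)q_2(h)$ of the two players' weights.

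## 3 Regret Minimization in Repeated Games

We begin with the shortest password.

**Example 3.1.** In the donation game each player cooperates ($C=1$) or defects ($D=0$), and $u(a,y)=by-ca$ with $b>c>0$. Let $n=2$. Suppose that player 1 cooperates with probability $p$ in the first round and defects in the second. If the opponent rewards only an initial $C$, her regret is $(1-p)(b-c)$. If he rewards only an initial $D$, it is $p(b+c)$. The larger of the two is least at $p=(b-c)/2b$. ∎

In a longer game the opponent can use longer passwords, and it is not clear that the probability of cooperation stays away from zero.

### 3.1 The Minimum Regret

Call any use of an action other than $a^*$ an *experiment*. Each experiment in the password costs a player who knows the password at least $\gamma$, and so lowers the regret of a player who does not. The worst passwords therefore have few experiments.

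Suppose that player 1 has matched the password so far with probability $q$. She gains about $q(M-v)$ per round while she continues to match it, so the password can postpone its next experiment for about $1/q$ rounds at little cost. In one of those rounds she experiments with conditional probability at most about $q$. One experiment in the password thus takes $q$ to about $q^2$, and $\log\log n$ experiments take it to $1/n$. The first theorem shows that this calculation is sharp.

**Theorem 3.2.** *If $M>v$, then for $n\ge2$ the minimum regret of player 1 in $G^n$ is*
$$n(M-v)-\gamma\log\log n+O(1),$$
*where the implied constant depends only on $G$.*

If $M=v$, she can guarantee $M$ in every round, and the minimum regret is zero.

### 3.2 Every History Is Played

If a strategy neglects some short history, the password can begin with that history and save many experiments. Since the error in Theorem 3.2 is bounded, no regret minimizer can afford this.

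**Theorem 3.3.** *Suppose that $M>v$ and $\gamma>0$. There is a constant $K$, depending only on $G$, such that if $1\le t\le(\log\log n)/K$, then every regret minimizer in $G^n$ gives weight at least $2^{-2^{Kt}}$ to every history of length $t$.*

This includes histories made up of actions that are strictly dominated in $G$. In Prisoner's Dilemma, $M$ is the payoff from defecting on a cooperator, $v$ is the payoff from mutual defection, and $M-\gamma$ is the payoff from mutual cooperation. Applying the theorem to both players gives the following.

**Corollary 3.4.** *For every Prisoner's Dilemma and every $t$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, any two regret minimizers both cooperate in each of the first $t$ rounds with probability at least $\epsilon$. In particular, this holds for every profile that survives iterated regret minimization with respect to mixed strategies.*

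## 4 Cooperation in the Donation Game

One might expect cooperation, once begun, to continue when $b/c$ is large. It does not.

**Theorem 4.1.** *There is a $B$ with the following property. For every donation game with $b/c\ge B$ there are $K,\alpha>0$ such that, for all sufficiently large $n$, all pairs of regret minimizers, and all $1\le t\le\alpha\log\log n$,*
$$\Pr[\text{both players cooperate in rounds }1,\dots,t]\ \ge\ 2^{-2^{t+K}},$$
$$\Pr[\text{some player cooperates after round }t]\ \le\ K\,2^{-2^{t-K}}.$$

The second event concerns all $n-t$ remaining rounds. So in these games the expected payoff per round tends to the payoff of mutual defection.

As $b/c$ grows, we can identify the entire play. Let $\rho$ be the strategy displayed in the introduction.

**Theorem 4.2.** *For every $\epsilon>0$ there is a $B$ such that the following holds for every donation game with $b/c\ge B$, once $n$ is sufficiently large in terms of $b/c$ and $\epsilon$. The distribution of the $n$-round play of any two regret minimizers is within total variation distance $\epsilon$ of that of $(\rho,\rho)$.*

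In this limit, the first $t$ rounds are mutually cooperative with probability $4^{-t}$, and nobody ever cooperates with probability $1/16$.

These two theorems use exact optimality. Call a history *rigid* if, for every regret minimizer, some worst-case password begins with it. The main step is to show that every short history is rigid (Lemma A.8). After any such history, the player may have just missed a worst-case password, and so may now face a hostile opponent. She must therefore risk as little as the remaining passwords allow, however well she has been treated so far.

## 5 Related Work

The closest work is that of Halpern and Pass [2008], whose definitions we use. They analyze repeated Prisoner's Dilemma with pure strategies (Example 3.12) and with restricted beliefs (Example 3.25). The proof of their Lemma 3.13 gives a pure-strategy minimum regret of $n(M-v)-O(1)$ in that game, so the second term in Theorem 3.2 is the value of randomizing. Kreps, Milgrom, Roberts, and Wilson [1982] also obtain cooperation from beliefs about the opponent. Renou and Schlag [2010] study minimax regret under strategic uncertainty, and Filiot, Le Gall, and Raskin [2010] study iterated regret minimization on game graphs.

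It is known that regret against a responsive opponent cannot in general be made sublinear; see Schlag and Zapechelnyuk [2012], Arora, Dekel, and Tewari [2012], and Loftin and Oliehoek [2022]. Liu, Ozdaglar, Yu, and Zhang [2026] give a recent treatment of regret against adaptive opponents in repeated games. The password idea comes from earlier work: both Theorem 1 of Arora et al. and the lemma of Halpern and Pass use opponents who react forever to the first move. Villin, Kleine Buening, and Dimitrakakis [2025] compute minimax-regret policies numerically for a three-round Prisoner's Dilemma against a specified population. We know of no earlier result that gives the second-order term against unrestricted opponents, or that describes the exact mixed minimizers in long games.

Repeated squaring also lies behind the $\log\log n$ regret bound of Kleinberg and Leighton [2003] for posted prices. The waiting times in Lemma A.3 have a distribution familiar from universal codes for the integers [Elias 1975]. Our plans are the realization plans of the sequence form [von Stengel 1996].

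## 6 Discussion

The prediction that regret minimizers always defect depends on restricting them to pure strategies. With mixed strategies they cooperate with non-vanishing probability. In long donation games with large $b/c$, they also retaliate, and cooperation ends quickly. Three questions remain.

- Theorem 4.1 needs $b/c$ to be large. We do not know whether it holds for every Prisoner's Dilemma.
- Our proofs of Theorems 4.1 and 4.2 need horizons that are doubly exponential in $b/c$. The initial coin tossing needs only that $n$ and $b/c$ both be large (Lemma A.5). For moderate horizons, later steps of deletion may affect what happens after the first defection.
- Passwords rely on perfect observation. It would be interesting to know the second-order term when actions are observed with noise.

## Appendix A: Proofs

Subtracting a constant from $u$ does not change regret, so we assume throughout that $v=0<M$.

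### A.1 Plans and Scores

A *plan* $x$ for $m$ rounds assigns a weight $q(h)\ge0$ to each history of length at most $m$. We require that $q(hay)$ not depend on $y$, so we may write it as $q(ha)$, and that $\sum_a q(ha)=q(h)$. The *mass* of $x$ is $q(\emptyset)$, and will always be at most 1.

The plans of mass 1 are exactly the systems of weights of mixed strategies. The payoff $U(x,s)$ is linear in the weights. The *continuation* $x_h$ is the plan $g\mapsto q(hg)$. It can be replaced by any plan of the same mass without affecting the other weights.

A pure strategy $s$ of the opponent *allows* $h$ if it plays $y_j$ after $h_{j-1}$ for each $j\le|h|$. Let $\mathrm{cost}(h)=\sum_j(M-u(a_j,y_j))$. Define the *exposure* and the *score* of $x$ by
$$\Lambda(x)=-\min_sU(x,s),\qquad \Phi(x)=\min_{\pi,\ s\text{ allows }\pi}\,[\mathrm{cost}(\pi)+U(x,s)],$$
where $\pi$ ranges over complete histories.

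The opponent can hold player 1 to $v=0$ in each round, so $\Lambda\ge0$. Both functions are continuous, $\Lambda$ is convex, and $\Phi$ is concave. The complete histories that $s$ allows are exactly the plays that player 1 can produce against $s$. Hence
$$\mathit{regret}(\sigma)=nM-\Phi(\sigma).$$
Let $V_n$ be the largest score of a mixed strategy in $G^n$. The regret minimizers are the strategies with score $V_n$.

Write $\Lambda(h)$ for $\Lambda(x_h)$. Considering the opponent's next move gives
$$\Lambda(h)=\max_y\sum_a\,[\Lambda(hay)-q(ha)u(a,y)].$$
Define $P(\emptyset)=0$ and
$$P(hay)=P(h)+M-u(a,y)+\sum_{a'}q(ha')u(a',y)-\sum_{a'\ne a}\Lambda(ha'y).$$
Note that $P(h)$ is unchanged if $x_h$ is replaced by another plan of the same mass.

**Lemma A.1.**

*(a) $\Phi(x)=\min_\pi P(\pi)$, and each $P(\pi)$ is concave and continuous in $x$.*

*(b) The minimum of $P(\pi)$ over complete histories extending $h$ is $P(h)+\Phi(x_h)$.*

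*(c) $\mathrm{cost}(h)-\Lambda(x)\le P(h)\le \mathrm{cost}(h)+M\sum_{j<|h|}q(h_j)$.*

*Proof.* A strategy that allows $h$ is unconstrained after $h$, and after each first departure of player 1 from $h$. These subtrees are disjoint, so it can minimize her payoff in each separately. Therefore
$$\mathrm{cost}(h)+\min_{s\text{ allows }h}U(x,s)=P(h)-\Lambda(h).$$
This gives (a) and the first inequality in (c). The second inequality follows from $u\le M$ and $\Lambda\ge0$. For (b), the increments of $P$ after $h$ are those of the plan $x_h$. ∎

### A.2 Two Bounds on Passwords

For $m\ge2$ and $0<q\le1$, let
$$\lambda_m(q)=\max\{0,\ \log\log m-\log\log(2/q)\}.$$
Set $\lambda_m(q)=0$ if $q=0$ or $m\le1$. This function is nondecreasing in $m$ and in $q$. For $\beta\ge1$ we have $\log(2\beta/q)\le\log(2\beta)\log(2/q)$, and so
$$\lambda_m(q/\beta)\ge\lambda_m(q)-\log\log(2\beta).\tag{1}$$

**Lemma A.2.** *For every plan $x$ of mass $q$ for $m$ rounds and every integer $k\ge0$,*
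$$\Phi(x)\le\gamma\lambda_m(q)+2Mq+\gamma(k+1)+18M2^{-k}.$$

*Proof.* Let $a^\circ\neq a^*$ have row maximum $M-\gamma$. We build a complete history from $a^*$ and $a^\circ$, pairing each with an opponent action that attains its row maximum. The cost is then $\gamma$ times the number of uses of $a^\circ$. The construction stops whenever the rounds run out. If $q=0$, use only $a^*$. So assume $q>0$.

In each of the first $k$ rounds, choose whichever of the two actions has smaller weight. The weights at the starts of these rounds sum to at most $2q$, and the resulting weight is at most $q2^{-k}$.

Put $Q_j=2^{1-k-j}(q/2)^{2^j}$ and $J=\lceil\lambda_m(q)\rceil$. Now run phases $j=0,\dots,J-1$. Phase $j$ starts with weight at most $Q_j$. At the current history $h$, choose $a^*$ if $q(ha^\circ)>Q_{j+1}$. Otherwise choose $a^\circ$ and end the phase.

Each choice of $a^*$ lowers the weight by more than $Q_{j+1}$. So the phase has at most $2Q_j/Q_{j+1}$ rounds, and its weights sum to at most $2Q_j^2/Q_{j+1}=2^{3-k-j}$.

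After the last phase, use only $a^*$. Since $(q/2)^{2^J}\le1/m$, the remaining weights sum to at most $mQ_J\le2^{1-k}$.

In all, $a^\circ$ is used at most $k+J$ times, and the weights sum to at most $2q+18\cdot2^{-k}$. Apply Lemma A.1(a) and (c). ∎

**Lemma A.3.** *There are a random infinite word $\omega$ over $A$, with one experiment in expectation, and a constant $K_0$ depending only on $|A|$, such that the following holds. If $m\ge1$, the word $w\in A^m$ has $k$ experiments, and*
$$S(w)=\sum_{t=0}^{m-1}\Pr[\omega\text{ and }w\text{ agree in their first }t\text{ letters}],$$
*then $k+\theta S(w)\ge\lambda_m(\theta)-K_0$ for all $\theta\in[0,1]$.*

*Proof.* At the start, and after each experiment, decide with probability $1/2$ to make no further experiments. Otherwise place the next experiment $g\ge1$ positions later, with probability proportional to $1/(g\log^2(2g))$, and choose its letter uniformly from $A\setminus\{a^*\}$. The expected number of experiments is 1. A given gap and letter have probability $\kappa/(g\log^2(2g))$, where $\kappa>0$ depends only on $|A|$.

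We may assume that $m\ge2$ and $\theta>0$. Let $t_1<\dots<t_k$ be the positions of the experiments in $w$, and let $t_0=0$. Let $R_j$ be the probability of agreement through position $t_j$, and write $S=S(w)\ge1$.

If the first $t$ letters of $w$ contain $j$ experiments, the $t$th term of $S$ is at least $R_j/2$. Hence $m\le2S/R_k$, and $g_j:=t_{j+1}-t_j\le2S/R_j$ for $j<k$.

Let $H=\max\{2^{16},2/\kappa\}$ and $X_j=HS/R_j$. Then $g_j\le2X_j/H$, so
$$X_{j+1}=X_j\,g_j\log^2(2g_j)/\kappa\le X_j^2\log^2X_j.$$
The numbers $z_j=\log X_j$ are at least 16 and satisfy $z_{j+1}\le2z_j+2\log z_j\le4z_j$. Thus
$$z_{j+1}+4\log z_{j+1}\le2z_j+6\log z_j+8\le2(z_j+4\log z_j).$$
Since $4\log z_0\le z_0$, we get $\log m\le z_k\le2^{k+1}\log(HS)$.

Finally, $\log(HS)\le(\log H+\theta S+1)\log(2/\theta)$. Taking logarithms and using $\log z\le z$ gives $\lambda_m(\theta)\le k+\theta S+\log H+2$. ∎

### A.3 General Repeated Games

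**Proof of Theorem 3.2.** We must show that $V_n=\gamma\log\log n+O(1)$. The upper bound is Lemma A.2 with $q=1$ and $k=0$. If $\gamma=0$, repeating a maximin mixed action gives $V_n\ge0$, which suffices. So let $\gamma>0$.

Call a round a *disappointment* if player 1 plays $a^*$ and receives less than $M$. Let $\sigma$ draw $\omega$ from Lemma A.3 and play its letters in order. After each disappointment, $\sigma$ switches permanently, with probability $1/2$, to a maximin mixed action drawn afresh in each round.

Suppose that $s$ allows the complete history $\pi$. Let $w$ be player 1's word in $\pi$, and suppose that $\pi$ has $k$ experiments and $d$ disappointments. Then $\mathrm{cost}(\pi)\ge\gamma k+\delta d$, where $\delta$ is the least positive value of $M-u$.

Now let $\sigma$ play against $s$. Rounds after the switch have nonnegative expected payoff. Before the switch there are, in expectation, at most one experiment and two disappointments, and every other round pays $M$.

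Round $t+1$ precedes the switch if $\omega$ agrees with $w$ through position $t$ and none of the at most $d$ coins tossed so far calls for switching. So the expected number of rounds before the switch is at least $2^{-d}S(w)$. With $\theta=2^{-d}\min\{1,M/\gamma\}$, Lemma A.3 gives
$$\begin{aligned}\mathrm{cost}(\pi)+U(\sigma,s)&\ge\gamma\,(k+\theta S(w))+\delta d-O(1)\\&\ge\gamma\log\log n-\gamma\log\log(2/\theta)+\delta d-O(1).\end{aligned}$$
Since $\log\log(2/\theta)\le\log(d+1)+O(1)$, the last expression is at least $\gamma\log\log n-O(1)$, uniformly in $d$. ∎

**Proof of Theorem 3.3.** For a regret minimizer, Lemmas A.1(b) and A.2 give $V_n\le P(h)+\gamma\lambda_n(q(h))+O(1)$. By Theorem 3.2, there is a constant $K_1$ such that
$$\lambda_n(q(h))\ge\log\log n-P(h)/\gamma-K_1.$$
By the definition of $\lambda_n$,
$$P(h)/\gamma+K_1<\log\log n\quad\Longrightarrow\quad q(h)\ge2^{-2^{P(h)/\gamma+K_1}}.\tag{2}$$
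By Lemma A.1(c), we can choose $K$ so that $P(h)/\gamma+K_1<K|h|$ for every nonempty $h$. ∎

### A.4 Estimates for the Donation Game

Rescale so that $c=1$. Then $M=b$, $\gamma=1$, and $a^*=D$. Write $\bar a$ for the action other than $a$. The *sibling* of $hay$ is $h\bar ay$. The recursions of Section A.1 become
$$\Lambda(h)=q(hC)+\max\{\Lambda(hCD)+\Lambda(hDD),\ \ \Lambda(hCC)+\Lambda(hDC)-bq(h)\},\tag{3}$$
$$P(hay)=P(h)+a+b(1-y)+by\,q(h)-q(hC)-\Lambda(h\bar ay).\tag{4}$$
In the first round of $G^n$ we have $q(h)=1$, so the two terms of (4) that contain $b$ add up to $b$ for either $y$.

Below, $o(1)$ tends to zero as $\min\{b,n\}\to\infty$, and $o(b)$ means $b\cdot o(1)$. The convergence is uniform over plans, their masses, and their numbers of rounds.

Let $Z$ be the strategy that always defects. Since $U(Z,s)\ge0$ for all $s$, adding a nonnegative multiple of $Z$ to a plan neither lowers its score nor raises its exposure. Let $E$ be the strategy that plays the word $\omega$ of Lemma A.3. For $0\le\eta\le q\le1$, define the following plans of mass $q$:
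$$e(q,\eta)=\eta E+(q-\eta)Z,\qquad e(q)=e(q,q/b).$$

**Lemma A.4.** *For plans with $m\ge1$ rounds:*

*(a) Every plan of mass $q$ has score at most $\lambda_m(q)+2bq+o(b)$.*

*(b) The plan $e(q,\eta)$ has exposure at most $\eta$ and score at least $\lambda_m(\eta)+b(q-\eta)-K_0-1$. In particular, $e(q)$ has exposure at most $q/b$ and score at least $\lambda_m(q)+bq-o(b)$.*

*(c) $V_n=\log\log n+2b+o(b)$.*

*Proof.* Part (a) is Lemma A.2 with $k=\lceil\log b\rceil$.

Consider a plan $x$ that ignores the opponent's moves. Let $N$ be its mass times its expected number of $C$'s. Then $\Lambda(x)\le N$. If $s$ allows $\pi$, and player 1 cooperates $k$ times in $\pi$, then
$$\mathrm{cost}(\pi)+U(x,s)\ge k+b\sum_{j=1}^m\big[1-y_j+y_j\,q(\pi_{j-1})\big]-N\ge k+b\sum_{j<m}q(\pi_j)-N.$$
For $e(q,\eta)$ we have $N\le\eta$, and the last sum is at least $\eta S(w)+q-\eta$, where $w$ is her word in $\pi$. Lemma A.3 and (1) give (b).

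The upper bound in (c) follows from (a). For the lower bound, let $F$ toss fair coins for $\ell=\min\{\lceil\log b\rceil,n-1\}$ rounds and then defect. By the displayed inequality, the score of $(1-1/b)F+E/b$ is at least
$$\lambda_n(1/b)-K_0+(b-1)(2-2^{-\ell})-\ell/2-1.$$
By (1), this is at least $\log\log n+2b-o(b)$. ∎

Call a history *friendly* for a player if her opponent cooperated in every round of it, except possibly the first.

**Lemma A.5.** *Fix $t\ge1$. For every regret minimizer and every friendly history $h$ of length $t$, we have $q(h)=2^{-t}+o(1)$ and $\Lambda(h)=o(b)$.*

*Proof.* We use induction on $t$, starting from $q(\emptyset)=1$. The sibling $\bar h$ of $h$ is also friendly. By (4) and the induction hypothesis,
$$P(h)\le b(2-2^{1-t})-\Lambda(\bar h)+o(b).$$
Since $V_n\le P(h)+\Phi(\sigma_h)$, Lemma A.4(a) and (c) give
$$0\le\Lambda(\bar h)\le2b\,(q(h)-2^{-t})+o(b).$$
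The same holds with $h$ and $\bar h$ exchanged. Both claims follow, because $q(h)+q(\bar h)=2^{1-t}+o(1)$. ∎

Every history of length 1 is friendly, and the weight of a history does not depend on the opponent's last move. So, using (3) for the last bound, once $b$ and $n$ are large every regret minimizer satisfies
$$q(h)\le0.51\ \text{ if }|h|\ge1,\qquad q(h)\le0.26\ \text{ if }|h|\ge2,\qquad\Lambda(\emptyset)\le b.\tag{5}$$

**Lemma A.6.** *If $b$ is sufficiently large, then for every plan $x$ of mass $q\le1/3$ there is a plan $x'$ of the same mass with $\Phi(x')\ge\Phi(x)$ and $\Lambda(x')\le\min\{\Lambda(x),2q\}$.*

*Proof.* The error terms in Lemma A.4(a) and (b) depend only on $b$. We use induction on the number $m$ of rounds. If $m\le1$, take $x'=x$.

Otherwise keep the first-round weights $q_C$ and $q_D$. For each $a$, replace $x_{aC}$ using the induction hypothesis. Also replace $x_{aD}$ by $e(q_a)$ if $\Lambda(x_{aD})>q_a/b$. None of the four exposures increases. So (3) gives $\Lambda(x')\le\Lambda(x)$ and
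$$\Lambda(x')\le q+\max\{q/b,(2-b)q\}\le2q.$$

The score is the least of the four numbers $P(ay)+\Phi(x_{ay})$. Such a number can decrease only if $y=D$ and $e(q_a)$ was substituted. Its new value is then at least
$$b+\lambda_{m-1}(q_a)+bq_a-o(b).$$
On the other hand, for the original plan,
$$\Phi(x)\le P(aC)+\Phi(x_{aC})\le bq+\lambda_{m-1}(q_a)+2bq_a+o(b).$$
Since $1-q-q_a\ge1/3$, the new value exceeds $\Phi(x)$ for large $b$. ∎

### A.5 Short Histories Are Rigid

For a regret minimizer $\sigma$, the *slack* at $h$ is $P(h)+\Phi(\sigma_h)-V_n$. By Lemma A.1, it is nonnegative and concave in $\sigma$. If $|h|<n$, it equals the least slack at the four children $hay$. A history is *rigid* if its slack is zero for every regret minimizer.

Given $\sigma$, call a plan $z$ *admissible at $h$* if it has mass $q(h)$ and $P(h)+\Phi(z)\ge V_n$.

**Lemma A.7.** *If the sibling of $h$ is rigid, then for every regret minimizer, every plan admissible at $h$ has exposure at least $\Lambda(h)$.*

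*Proof.* Suppose that $z$ is admissible and has smaller exposure. Substitute it for the continuation at $h$. Complete histories through $h$ still have $P\ge V_n$.

Outside the subtree at $h$, no weight changes, and by (3) no exposure increases. So by (4), $P$ does not decrease at any other complete history, and it strictly increases at those through the sibling of $h$. The result is a regret minimizer with positive slack at that sibling, a contradiction. ∎

Lemmas A.6 and A.7, together with (5), show that for large $b$ and $n$ every regret minimizer satisfies
$$\Lambda(h)\le2q(h)\quad\text{if }|h|\ge2\text{ and the sibling of }h\text{ is rigid}.\tag{6}$$

**Lemma A.8.** *There is an absolute constant $B$ such that the following holds when $b,n\ge B$. If $T<n$ and every regret minimizer gives positive weight to every history of length at most $T+1$, then every history of length at most $T$ is rigid.*

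*Proof.* For each non-rigid history, choose a regret minimizer with positive slack there, and average these finitely many strategies. By concavity, the average $\sigma$ is a regret minimizer with positive slack at every non-rigid history. (If all histories are rigid, there is nothing to prove.) All quantities below refer to $\sigma$.

The empty history is rigid. Suppose that all histories of length $t<T$ are rigid, and let $|h|=t$. At least one child of $h$ has zero slack under $\sigma$, and is therefore rigid.

Suppose that a child $g$ of $h$ is not rigid. For small $\epsilon>0$, the plan
$$(1-\epsilon)\sigma_g+\epsilon\,q(g)Z\tag{7}$$
is admissible at $g$. Its exposure is less than $\Lambda(g)$, because $\Lambda(g)\ge q(gC)>0$. By Lemma A.7, the sibling of $g$ is not rigid either.

So for each $y$, the children $hCy$ and $hDy$ are both rigid or both non-rigid, and they are rigid for at least one $y$. It remains to rule out that they are non-rigid for the other.

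*Case 1: $t=0$.* Suppose that $Cy$ and $Dy$ are not rigid. Modify $\sigma$ to use the continuations $\sigma_{Cy}$ and $\sigma_{Dy}$ whatever the opponent's first move is. By the remark after (4), the new strategy has score greater than $V_n$. This is impossible.

*Case 2: $t\ge1$, and $hCD$ and $hDD$ are not rigid.* Then $hCC$ and $hDC$ are rigid. By (6), the second term of the maximum in (3) is at most $(2-b)q(h)<0$. So making the substitution (7) at $g=hDD$ strictly lowers the exposure at $h$. The continuation at $h$ remains admissible. Since the sibling of $h$ is rigid, this contradicts Lemma A.7.

*Case 3: $t\ge1$, and $hCC$ and $hDC$ are not rigid.* Then $hCD$ and $hDD$ are rigid, so $\Lambda(hDD)\le1$ by (5) and (6). Put $q=q(h)$, $p=q(hC)>0$, and $m=n-t-1\ge1$. Define a plan $z$ of mass $q$ as follows:

- it cooperates in its first round with weight $p/2$;
- after $CD$ it uses $e(p/2)$;
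- after $DD$ it uses $\sigma_{hDD}+(p/2)Z$;
- after $CC$ or $DC$ it always defects.

By (3),
$$\Lambda(z)\le\frac p2+\frac p{2b}+\Lambda(hDD)<p+\Lambda(hDD)\le\Lambda(h).$$

Suppose that $z$ is substituted at $h$. We claim that all complete histories through $hDD$ or $hCD$ still have $P\ge V_n$.

For $hDD$, the term $-q(hC)$ in (4) rises by $p/2$, while the exposure of the sibling rises by at most $p/(2b)$. The score of the continuation does not fall. So the claim holds there.

For $hCD$, Lemma A.4(b) and (1) show that the new values of $P$ are at least
$$P(h)+b+bp/2+\lambda_m(p)-o(b).$$
For the original strategy, Lemma A.4(a) gives
$$V_n\le P(hCC)+\Phi(\sigma_{hCC})\le P(h)+bq+2bp+\lambda_m(p)+o(b).$$
By (5), $1-q-3p/2\ge0.1$. So the claim holds for $hCD$ when $B$ is large.

Now substitute $(1-\epsilon)\sigma_h+\epsilon z$ at $h$ instead. By concavity, complete histories through $hCD$ or $hDD$ have $P\ge V_n$. For small $\epsilon>0$, so do those through $hCC$ or $hDC$, where $\sigma$ has positive slack. This plan is therefore admissible at $h$. By convexity, its exposure is less than $\Lambda(h)$, again contradicting Lemma A.7. ∎

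### A.6 The Duration of Cooperation and the Limiting Play

Let $r(h)=\min\{q(h),\Lambda(h)\}$. By (3), $q(hC)\le r(h)$.

More generally, each act of cooperation against a constant defector loses 1. So $r(h)$ bounds $q(h)$ times the conditional probability that the player ever cooperates after $h$ against a constant defector. Whoever cooperates first after $h$ has seen only defections since $h$. Hence, when two strategies meet,
$$\Pr[h\text{ occurs and someone cooperates later}]\le r_1(h)q_2(h)+q_1(h)r_2(h).\tag{8}$$
Subscripts indicate the player from whose side a quantity is computed.

**Proof of Theorem 4.1.** Fix $b\ge B$, with $B\ge2$ large enough for (5) and Lemma A.8. Constants may now depend on $b$. By Theorem 3.3 and Lemma A.8, there is an $\alpha\in(0,1/2]$ such that, for large $n$, all histories of length at most $T=\lfloor\alpha\log\log n\rfloor$ are rigid.

We first show that there is a constant $K_2\ge0$ such that
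$$r(h)\le2\cdot2^{-2^{\mathrm{cost}(h)-K_2}}\qquad\text{whenever }|h|\le T.\tag{9}$$
Call the right-hand side $\eta$. There is nothing to prove if $\eta\ge q(h)$, which includes the case $h=\emptyset$. Otherwise, Lemma A.1(c), (5), and Lemma A.4(b) give
$$P(h)+\Phi\big(e(q(h),\eta)\big)\ge\mathrm{cost}(h)-b+\log\log(n-T)-(\mathrm{cost}(h)-K_2)-K_0-1.$$
By Theorem 3.2, this is at least $V_n$ if $K_2$ is large enough. So $e(q(h),\eta)$ is admissible at $h$, and Lemma A.7 gives $\Lambda(h)\le\eta$. This proves (9).

For the upper bound, let $|h|=t\le T$. We claim that
$$r_1(h)q_2(h)\le2\cdot2^{-2^{t-1-K_2}}.$$
If player 2 never cooperates in $h$, then $\mathrm{cost}_1(h)\ge bt$, and (9) applies.

Otherwise let $j$ be the last round of $h$ in which he cooperates. Then $q_2(h)\le r_2(h_{j-1})$. In any round the two players' costs sum to at least 2, and each round of $h$ after round $j$ costs player 1 at least $b\ge2$. Therefore
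$$\mathrm{cost}_1(h)+\mathrm{cost}_2(h_{j-1})\ge2(t-1).$$
One of these two costs is at least $t-1$, so the claim follows from (9).

The same bound holds with the players exchanged. Summing (8) over the $4^t$ histories of length $t$ gives at most $4^{t+1}2^{-2^{t-1-K_2}}$. This is at most $K2^{-2^{t-K}}$ for a suitable $K$.

For the lower bound, let $h$ consist of $t\le T$ rounds of mutual cooperation. Then $\mathrm{cost}(h_j)=j$ and $q(h_{j+1})\le r(h_j)$. By (9), $\sum_jq(h_j)=O(1)$, so $P(h)\le t+O(1)$ by Lemma A.1(c). For large $n$, (2) now gives $q(h)\ge2^{-2^{t+O(1)}}$ for each player. Multiplying the two weights completes the proof. ∎

**Proof of Theorem 4.2.** Suppose that the theorem fails for some $\epsilon$. Then there is a sequence of counterexamples with $b\to\infty$, in which $n$ can be taken as large as we like in terms of $b$. By Theorem 3.3 and Lemma A.8, we can choose the sequence so that $n\to\infty$ and each fixed history is eventually rigid. All limits below are along this sequence.

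We claim that $r(h)\to0$ for each fixed history $h$ that is not friendly. Expand $P(h)$ using (4). The terms containing $b$ are nonnegative. They contribute $b$ in the first round, and $b$ again in a later round in which the opponent defects. The sibling exposures are $o(b)$, by Lemma A.5 and (6). Hence $P(h)\ge2b-o(b)$.

Fix $\delta>0$. Whenever $q(h)\ge\delta$, Lemma A.4(b) gives
$$P(h)+\Phi\big(e(q(h))\big)\ge\log\log n+(2+\delta)b-o(b).$$
By Lemma A.4(c), this eventually exceeds $V_n$, and then Lemma A.7 gives $\Lambda(h)\le1/b$. So eventually $r(h)\le\max\{\delta,1/b\}$, which proves the claim.

If $h$ is friendly, then $q(hC)$ and $q(hD)$ both tend to $2^{-|h|-1}$ by Lemma A.5. If it is not, then $q(hC)\le r(h)\to0$. By induction on length, the weight of each fixed history tends to its weight under $\rho$.

Now fix $t$. Under $(\rho,\rho)$, with probability at least $1-2^{2-t}$, the history of the first $t$ rounds is friendly for neither player, and it is then followed by permanent mutual defection. For each such history, the right-hand side of (8) tends to zero. So the probability that the two regret minimizers produce it and then defect permanently tends to its probability under $(\rho,\rho)$.

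The total variation distance therefore has upper limit at most $2^{2-t}$. Since $t$ is arbitrary, it tends to zero, a contradiction. ∎
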